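# Truncation Tolerances for Low-Rank Multigrid Applied to the Stochastic Diffusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the matrices inside a low-rank multigrid cycle have to be truncated. For stochastic Galerkin discretizations of the diffusion equation, the existing analysis requires residuals to be truncated with a relative tolerance proportional to the mesh size $h$. We consider bilinear elements on uniform grids of a square, a uniformly elliptic coefficient that is Lipschitz in space, and sufficiently many Richardson pre- and post-smoothing steps. The W-cycle then converges at a mesh-independent rate with a small fixed tolerance. The V-cycle does so, in a weighted residual norm, with a small multiple of $h^\gamma$ for any $\gamma>0$. If the number of smoothing steps grows linearly toward the coarse grids, the V-cycle contracts the Frobenius norm of the residual as soon as the sum of the *squares* of its tolerances is small. This permits a residual tolerance of order $|\log h|^{-1/2}$ on every grid. No larger order works uniformly in the stochastic dimension and the initial guess: already for a constant coefficient, the rank collapses on the way to the coarse grids and the convergence factor tends to one.

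## 1. Introduction

The unknowns of a stochastic Galerkin system form a matrix, with one row per grid point and one column per stochastic basis function. Low-rank solvers store this matrix in factored form and compress it repeatedly by the singular value decomposition (SVD). This has been done for Krylov methods [9, 12] and for multigrid [3, 5, 6]. A tight truncation tolerance produces large ranks, while a loose one may spoil convergence.

Elman and Su [3] added truncation to the multigrid solver of [2] and proved a mesh-independent two-grid estimate in the energy norm. Their proof truncates the residual with relative tolerance $\epsilon h$. They indicate that the recursive cycle can be treated by induction, and they report that a criterion without the factor $h$ performed equally well in their experiments. The same factor occurs in the rounding-error theory of multigrid [10], where the unit roundoff must be small compared with the inverse square root of the condition number. In both cases it is the price of converting a Euclidean perturbation into the energy norm.

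In this study we determine how much of this factor is needed. We work on uniform grids of a square, with a uniformly elliptic, spatially Lipschitz coefficient and Richardson pre- and post-smoothing. Let $J=\log_2(1/h)$, and let $h_j$ be the mesh size on level $j$. Each of the following choices gives a mesh-independent rate, provided that $\nu$ is large and $\epsilon$ is small.

| Cycle | Smoothing steps $\nu_j$ | Residual tolerance | Smoothing tolerance | Result |
|---|---|---|---|---|
| W | $\nu$ | $\epsilon$ | $\epsilon$ | Theorem 3.3 |
| V | $\nu$, depending on $\gamma>0$ | $\epsilon h_j^\gamma$ | $\epsilon$ | Theorem 3.4 |
| V | $\nu(J-j+1)$ | $\epsilon/\sqrt J$ | $\epsilon/\sqrt{J\nu_j}$ | Theorem 3.6 |

The second row refers to a weighted residual norm, and the others to the Frobenius norm of the residual. Theorem 4.1 gives a converse for a constant coefficient, arbitrary initial guesses and large stochastic dimension. It shows that $\gamma=0$ fails in the second row and that the residual tolerance in the third row has the optimal order.

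The first row follows from the classical W-cycle recursion [7] once the residual norm is used. The third row is the main result, and it is false for general perturbations of the same size (Remark 4.2). Square-root accumulation of SVD errors is known for the tensor-train decomposition [11] and for the incremental SVD [13]. In a multigrid cycle, however, the smoother mixes the columns and changes the matrix between truncations by much more than the tolerance, so the errors need not be orthogonal. Lemma 3.1 provides a substitute for orthogonality. Its proof includes a telescoping identity for products of projections, of the kind used for quantum union bounds [4]. Level-dependent smoothing is the variable V-cycle idea of Bramble and Pasciak [1].

The paper is organized as follows. Section 2 describes the discretization and collects the estimates we need for it. Section 3 analyzes repeated truncation and proves the convergence theorems. Section 4 contains the lower bounds, and Section 5 concludes.

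## 2. Model problem

Let $D=(-1,1)^2$ and let $\xi$ be a random vector. We consider
$$-\nabla\cdot(c(x,\xi)\nabla u(x,\xi))=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,$$
under the assumption
$$0<c_1\le c(x,\xi)\le c_2,\qquad |\nabla_xc(x,\xi)|\le c_3 .\tag{2.1}$$
We also fix a damping parameter $0<\omega\le 1/(4c_2)$. Constants $C$ and $\kappa$ are positive and depend only on $c_1,c_2,c_3,\omega$, unless a subscript indicates otherwise. The notation $\simeq$ means two-sided bounds with such constants.

### 2.1. Stochastic finite element method

Let $\psi_1,\dots,\psi_{N_\xi}$ be orthonormal polynomials in $\xi$. We identify a function with the row vector of its $N_\xi$ coefficient functions. The Galerkin bilinear form is then
$$a(u,v)=\sum_{i=1}^2\int_D\partial_iu\,\mathsf C(x)\,\partial_iv^T\,dx,\qquad \mathsf C_{rs}(x)=\mathbb E[c(x,\xi)\psi_r\psi_s].$$
By (2.1), $c_1I\le\mathsf C\le c_2I$, and $\mathsf C$ has Lipschitz constant $c_3$ in the spectral norm. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of row vectors. We set $|u|_1=\|\nabla u\|$ and let $|\cdot|_{-1}$ be the dual norm of $|\cdot|_1$ on $H_0^1$.

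For $j=0,\dots,J$, let $V_j$ consist of the row vectors of piecewise bilinear functions that vanish on $\partial D$, on the uniform grid of size $h_j=2^{-j}$. Put $h=h_J$. The Galerkin system on level $j$ is a matrix equation
$$\mathcal A_j(U)=F$$
for the nodal matrix $U$. For a truncated Karhunen–Loève expansion it has the familiar form $\sum_lK_lUG_l^T=F$, but we will not use this.

### 2.2. Multigrid

The grid transfers are bilinear interpolation $P$ and its transpose. The smoother is $U\mapsto U+\omega(F-\mathcal A_j(U))$. When the mean of $c$ is constant, this is the damped Jacobi smoother of [3].

To compare different levels, we regard matrices as functions. For $u,v\in V_j$ with nodal matrices $U,V$, let
$$\langle u,v\rangle_j=h_j^2\operatorname{tr}(U^TV),$$
with norm $\|\cdot\|_j$. A right-hand side or residual $F$ on level $j$ is identified with the function $f\in V_j$ whose nodal matrix is $h_j^{-2}F$. Thus $\|f\|_j=h_j^{-1}\|F\|_F$. Define $A_j:V_j\to V_j$ and $\mathscr R:V_j\to V_{j-1}$ by
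$$\langle A_ju,v\rangle_j=a(u,v)\quad(v\in V_j),\qquad \langle\mathscr Ru,w\rangle_{j-1}=\langle u,w\rangle_j\quad(w\in V_{j-1}).$$
The system becomes $A_ju=f$, prolongation becomes the inclusion $V_{j-1}\subset V_j$, and restriction becomes $\mathscr R$. One smoothing step multiplies the residual by $I-B_j$, where
$$B_j=\omega h_j^2A_j .$$

**Lemma 2.1.** *Let $u,v\in V_j$ and $w\in V_{j-1}$, where statements involving level $j-1$ require $j\ge1$.*

*(a) $\|u\|\le\|u\|_j\le3\|u\|$, $\ \|w\|_j\le\|w\|_{j-1}$, and $\|\mathscr Ru\|_{j-1}\le\|u\|_j$.*

*(b) $0<B_j\le I$, $\ \|B_j^{1/2}u\|_j\simeq h_j|u|_1$, and $\|B_j^{-1/2}u\|_j\simeq h_j^{-1}|u|_{-1}$.*

*(c) $|\langle u,v\rangle_j-\langle u,v\rangle|\le Ch_j|u|_1\|v\|$.*

*(d) $\|u-\mathscr Ru\|+h_j^{-1}|u-\mathscr Ru|_{-1}\le Ch_j|u|_1$.*

*(e) $\|(A_j^{-1}-A_{j-1}^{-1}\mathscr R)u\|\le Ch_j^2\|u\|$ and $\|(A_j^{-1}-A_{j-1}^{-1})w\|\le Ch_j^2\|w\|$.*

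*Proof.* Write $\langle u,v\rangle=h_j^2\operatorname{tr}(U^T\mathsf MV)$ and $\langle\nabla u,\nabla v\rangle=\operatorname{tr}(U^T\mathsf KV)$. The discrete sine modes diagonalize both $\mathsf M$ and $\mathsf K$. The eigenvalues are $(1-\mu_1/6)(1-\mu_2/6)$ and $\mu_1+\mu_2-\mu_1\mu_2/3$, respectively, with $\mu_1,\mu_2\in(0,4)$. Hence
$$\tfrac19I\le\mathsf M\le I,\qquad 0<\mathsf K\le4I,\qquad 0\le I-\mathsf M\le\tfrac12\mathsf K .\tag{2.2}$$
This gives (c), the first part of (a), and the first two parts of (b). The rest of (a) holds because $P$ is nonnegative, with row sums at most 1 and column sums 4.

We use the standard facts that the $L^2$ projection $Q_j$ onto $V_j$ is stable in $|\cdot|_1$ and satisfies $\|\phi-Q_j\phi\|\le Ch_j|\phi|_1$. Stability gives $|u|_{-1}\simeq h_j^2\|\mathsf K^{-1/2}\mathsf MU\|_F$, while $\|B_j^{-1/2}u\|_j\simeq h_j\|\mathsf K^{-1/2}U\|_F$. This completes (b).

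Let $\hat u\in V_j$ have nodal matrix $\mathsf M^{-1}U$, so that $\langle\hat u,v\rangle=\langle u,v\rangle_j$. By (2.2), $|\hat u|_1\simeq|u|_1$ and $|\hat u-u|_{-1}\le Ch_j^2|u|_1$. Moreover, $\widehat{\mathscr Ru}=Q_{j-1}\hat u$, where the hat on the left refers to level $j-1$. Each term of
$$u-\mathscr Ru=(u-\hat u)+(\hat u-Q_{j-1}\hat u)+(\widehat{\mathscr Ru}-\mathscr Ru)$$
therefore has $|\cdot|_{-1}$ norm at most $Ch_j^2|u|_1$. The $L^2$ bound in (d) then follows from (b).

For (e), let $\mathcal Gg\in H_0^1$ solve $a(\mathcal Gg,\cdot)=\langle g,\cdot\rangle$, and let $\mathcal G_jg\in V_j$ be its Galerkin approximation. Reflect $\mathcal Gg$ and $g$ oddly, and $\mathsf C$ evenly, across the sides of $D$. This yields a periodic system with a Lipschitz coefficient, and difference quotients give $\|\mathcal Gg\|_{H^2}\le C\|g\|$ independently of $N_\xi$. Céa's lemma and the Aubin–Nitsche argument give
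$$\|(\mathcal G-\mathcal G_j)g\|+h_j|(\mathcal G-\mathcal G_j)g|_1\le Ch_j^2\|g\| .\tag{2.3}$$
Since $A_j^{-1}u=\mathcal G_j\hat u$ and $A_{j-1}^{-1}\mathscr Ru=\mathcal G_{j-1}\hat u$, the first part of (e) follows.

Next take $v=\mathcal G_jg$. For $\phi\in V_j$, (2.3) and the inverse inequality give
$$\langle\nabla v,\nabla\phi\rangle=\langle\nabla(v-\mathcal Gg),\nabla\phi\rangle-\langle\Delta\mathcal Gg,\phi\rangle\le C\|g\|\,\|\phi\|,$$
so $\|\mathsf KV\|_F\le Ch_j\|g\|$. By (2.2),
$$|\langle\mathcal G_j(\hat u-u),g\rangle|=h_j^2|\operatorname{tr}(U^T(I-\mathsf M)V)|\le Ch_j^2\|u\|\,\|g\| .$$
Together with (2.3), this shows that $\|A_j^{-1}u-\mathcal Gu\|\le Ch_j^2\|u\|$. Apply this to $w$ on levels $j$ and $j-1$. ∎

## 3. Low-rank approximation

### 3.1. Low-rank truncation

Let $\mathcal T(X;t)$ be a truncated SVD of $X$ of the smallest rank for which $\|X-\mathcal T(X;t)\|_F\le t$. There is an orthogonal projection $\Pi$ on $\mathbb R^{N_\xi}$ such that
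$$\mathcal T(X;t)=X\Pi,\qquad (X\Pi)^T(X-X\Pi)=0 .\tag{3.1}$$
Multiplying from the right by a matrix $Z$ with $\|Z\|_2\le1$ increases none of the norms $\|\cdot\|$, $\|\cdot\|_j$, $|\cdot|_1$, $|\cdot|_{-1}$. In particular, the part that is kept and the part that is discarded are both at least as smooth as $X$.

For row vectors $u,v$ of $L^2$ functions, put
$$[u,v]=\max_{\|Z\|_2\le1}|\langle uZ,v\rangle| .$$
This is the nuclear norm of their cross Gram matrix. It is symmetric in $u$ and $v$. The following lemma bounds the total error of a sequence of projections when the object being projected changes between them.

**Lemma 3.1.** *Let $y_0,d_1,\dots,d_n$ be row vectors of $L^2$ functions, and let $\Pi_1,\dots,\Pi_n$ be orthogonal projections. Define*
$$y_k=(y_{k-1}+d_k)\Pi_k,\qquad \tau_k=(y_{k-1}+d_k)(I-\Pi_k),$$
$$\sigma^2=\sum_{k=1}^n\|\tau_k\|^2,\qquad \Gamma=\sum_{k=1}^n\Big([y_k,\tau_k]+\sum_{l\le k}[d_l,\tau_k]\Big).$$
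*Then*
$$\Big\|\sum_{k=1}^n\tau_k\Big\|^2\le12\Gamma+8\sigma^2+4\sigma\|y_0\| .$$

*Proof.* Let $s_k=\sum_{l\le k}\tau_l$ and $w_k=y_k-\sum_{l\le k}d_l$. Then $s_k=y_0-w_k$ and $\sum_k[w_k,\tau_k]\le\Gamma$. Since $\|s_k\|^2-\|s_{k-1}\|^2\le2\langle\tau_k,s_k\rangle$,
$$\|s_n\|^2\le2\langle s_n,y_0\rangle+2\Gamma .\tag{3.2}$$

To estimate $\langle s_n,y_0\rangle$, we undo the projections in reverse order. Define
$$Z_1=I,\qquad Z_{k+1}=\Pi_kZ_k,\qquad p_k=\sum_{l\le k}\tau_lZ_l .$$
For any $v$ we have $\langle p_n,v\rangle=\sum_l\langle\tau_l,vZ_l^T(I-\Pi_l)\rangle$, and
$$\|vZ_l^T(I-\Pi_l)\|^2=\|vZ_l^T\|^2-\|vZ_{l+1}^T\|^2 .$$
These terms telescope, so the Cauchy–Schwarz inequality gives $\|p_n\|\le\sigma$.

Because $y_k\Pi_k=y_k$, we have $y_kZ_{k+1}=y_{k-1}Z_k+(d_k-\tau_k)Z_k$. Summation gives, for every $k$,
$$y_0=y_kZ_{k+1}-\sum_{l\le k}d_lZ_l+p_k .$$
Pairing this identity with $\tau_k$ and summing over $k$, we find
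$$\langle s_n,y_0\rangle\le\Gamma+\sum_k\langle\tau_k,p_k\rangle .$$
Now exchange the order of summation and use $s_l=y_0-w_l$:
$$\begin{aligned}\sum_k\langle\tau_k,p_k\rangle&=\sum_l\langle s_n-s_l+\tau_l,\tau_lZ_l\rangle\\&=\langle s_n-y_0,p_n\rangle+\sum_l\langle w_l+\tau_l,\tau_lZ_l\rangle\le\sigma(\|s_n\|+\|y_0\|)+\Gamma+\sigma^2 .\end{aligned}$$
With (3.2), this gives $\|s_n\|^2\le6\Gamma+2\sigma^2+2\sigma\|y_0\|+2\sigma\|s_n\|$. Finally, $2\sigma\|s_n\|\le\frac12\|s_n\|^2+2\sigma^2$. ∎

### 3.2. Low-rank multigrid

Algorithm 3.1 is the cycle of [3], with parameters that may depend on the level. On level $j$ it uses $\nu_j\ge1$ smoothing steps, a residual tolerance $\epsilon_j$ and a smoothing tolerance $\epsilon_j'$. The choice made in [3] is $\nu_j=\nu$, $\epsilon_j=\epsilon h_j$, $\epsilon_j'=\epsilon$.

> **Algorithm 3.1.** $U=\mathrm{Cycle}_j(U,F)$.
>
> 1. If $j=0$, solve $\mathcal A_0(U)=F$ and return.
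> 2. Set $t=\|F-\mathcal A_j(U)\|_F$.
> 3. Repeat $\nu_j$ times: $U\leftarrow\mathcal T\big(U+\omega(F-\mathcal A_j(U));\ \epsilon_j't\big)$.
> 4. Set $R=\mathcal T\big(F-\mathcal A_j(U);\ \epsilon_jt\big)$ and $U_c=0$.
> 5. Once (V-cycle) or twice (W-cycle): $U_c\leftarrow\mathrm{Cycle}_{j-1}(U_c,P^TR)$.
> 6. Set $U\leftarrow U+PU_c$ and carry out step 3 again.

The outer iteration is
$$R^{(i)}=F-\mathcal A_J(U^{(i)}),\qquad U^{(i+1)}=U^{(i)}+\mathrm{Cycle}_J(0,R^{(i)}).$$
Truncation in the outer loop is discussed in Remark 3.8.

Consider a call on level $j\ge1$. We use the following notation for its residuals, regarded as functions:

- $f_j$ is the residual on entry, and $\tilde r_j$ is the residual after step 3.
- $y_j=\tilde r_j\Pi_j$ is the truncated residual, and $\tau_j=\tilde r_j-y_j$.
- $r_{j-1}$ is the residual left in the coarse equation after step 5, and $r_j$ is the residual on exit.

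In a V-cycle, $f_{j-1}=\mathscr Ry_j$ and $r_0=0$. We also put
$$S_j=(I-B_j)^{\nu_j},\qquad \zeta_j^2=\epsilon_j^2+2\nu_j(\epsilon_j')^2 .$$
Thus $\zeta_j^2$ is the sum of the squares of the relative tolerances used on level $j$.

**Lemma 3.2.** *We have*
$$\tilde r_j=S_jf_j+z_j,\qquad r_j=S_j(r_{j-1}+\tau_j+B_je_j)+z_j',\tag{3.3}$$
*where $\|\tau_j\|_j\le\epsilon_j\|f_j\|_j$ and $\|e_j\|_j\le C(\|y_j\|_j+\|r_{j-1}\|_{j-1})$. Both $z=z_j$ and $z=z_j'$ satisfy*
$$\|B_j^{1/2}z\|_j\le C\epsilon_j'\|f_j\|_j,\qquad \|z\|_j\le\|B_j^{-1/2}z\|_j\le C\sqrt{\nu_j}\,\epsilon_j'\|f_j\|_j .\tag{3.4}$$
*If $\zeta_j\le1$, then $\|y_j\|_j\le C\|f_j\|_j$ and*
$$\|r_j\|_j\le(1+C/\nu_j)\|r_{j-1}\|_{j-1}+C(1/\nu_j+\zeta_j)\|f_j\|_j .\tag{3.5}$$

*Proof.* A truncation in step 3 changes the residual by $B_j\theta$ with $\|\theta\|_j\le\omega^{-1}\epsilon_j'\|f_j\|_j$. Hence $z_j$ and $z_j'$ have the form $\sum_{s=0}^{\nu_j-1}B_j(I-B_j)^s\theta_s$. The smoothing inequality
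$$\|B_j^q(I-B_j)^s\|\le C(s+1)^{-q},\qquad q=\tfrac12,1,\tfrac32,\tag{3.6}$$
gives (3.4).

The coarse correction is $u_c=A_{j-1}^{-1}(\mathscr Ry_j-r_{j-1})$. The residual before post-smoothing is $y_j+\tau_j-A_ju_c$. It equals $r_{j-1}+\tau_j+B_je_j$ if we define
$$\omega h_j^2e_j=(A_j^{-1}-A_{j-1}^{-1}\mathscr R)y_j-(A_j^{-1}-A_{j-1}^{-1})r_{j-1}.$$
Lemma 2.1(e) bounds $e_j$. The last assertions follow from (3.3), (3.4), (3.6) and Lemma 2.1(a). ∎

### 3.3. Convergence analysis with a fixed number of smoothing steps

The W-cycle needs no mesh-dependent tolerance.

**Theorem 3.3.** *Assume (2.1), and let $\nu_j=\nu$ and $\zeta_j\le\zeta$ for all $j$. There are constants $\kappa$ and $C$ such that, if $\nu^{-1}+\zeta\le\kappa$, the W-cycle satisfies*
$$\|R^{(i+1)}\|_F\le C(\nu^{-1}+\zeta)\|R^{(i)}\|_F .$$

*Proof.* Let $\rho_j$ be the supremum of $\|r_j\|_j/\|f_j\|_j$ over all inputs of $\mathrm{Cycle}_j$ with $f_j\neq0$. Then $\rho_0=0$ and $\|r_{j-1}\|_{j-1}\le C\rho_{j-1}^2\|f_j\|_j$. By (3.5), $\rho_j\le C'(\rho_{j-1}^2+\nu^{-1}+\zeta)$ for some constant $C'$. If $4C'^2\kappa\le1$, induction gives $\rho_j\le2C'(\nu^{-1}+\zeta)$. ∎

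For the V-cycle, fix $0<\gamma\le1$ and define a norm on $V_J$ by
$$\|f\|_{(\gamma)}^2=\sum_{j=0}^Jh_j^\gamma\|\mathscr R^{J-j}f\|_j^2 .$$
It satisfies $h^{\gamma/2}\|f\|_J\le\|f\|_{(\gamma)}\le C_\gamma\|f\|_J$. Let $r^{(i)}$ be the function that corresponds to $R^{(i)}$.

**Theorem 3.4.** *Assume (2.1), and let $\nu_j=\nu$, $\epsilon_j\le\epsilon h_j^\gamma$ and $\epsilon_j'\le\epsilon$. There are constants $\kappa_\gamma$ and $C_\gamma$ such that, if $\nu^{-1/2}+\nu\epsilon\le\kappa_\gamma$, the V-cycle satisfies*
$$\|r^{(i+1)}\|_{(\gamma)}\le C_\gamma(\nu^{-1/2}+\nu\epsilon)\|r^{(i)}\|_{(\gamma)} .$$

*Proof.* Restrictions and the operators $S_k$ are nonexpansive for the norms $\|\cdot\|_k$. They are also nonexpansive for the dual energy norms
$$\|A_k^{-1/2}u\|_k=\sup_{v\in V_k}\langle u,v\rangle_k\big/a(v,v)^{1/2}.$$
By Lemma 2.1(b), any composition $\mathcal L:V_i\to V_j$ of these operators therefore satisfies
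$$\|\mathcal Lu\|_j\le\|u\|_i,\qquad \|\mathcal Lu\|_j\le Ch_j^{-1}|u|_{-1}.\tag{3.7}$$

We measure sequences $(\beta_j)$ by $(\sum_jh_j^\gamma\beta_j^2)^{1/2}$. In this norm, the map $(\beta_j)\mapsto(\sum_{i\ge j}2^{j-i}\beta_i)$ is bounded by $C$, the shift $(\beta_j)\mapsto(\beta_{j-1})$ is bounded by $2^{-\gamma/2}$, and the constant sequence 1 has norm at most $C_\gamma$. Let $\Phi$ and $\Psi$ be the norms of $(\|f_j\|_j)$ and $(\|r_j\|_j)$. The Cauchy–Schwarz inequality gives
$$T:=\sum_j\|\tau_j\|_j\le C_\gamma\epsilon\Phi .$$

We first bound $\Phi$. Put $g_j=\mathscr R^{J-j}f_J$. Then $f_J=g_j+\sum_{i>j}(g_i-g_{i-1})$, and $|g_i-g_{i-1}|_{-1}\le Ch_i\|g_i\|_i$ by Lemma 2.1(b),(d). The recursion $f_{j-1}=\mathscr R(S_jf_j+z_j-\tau_j)$ gives
$$f_j=\mathcal Lf_J+\sum_{i>j}\mathcal L_i(z_i-\tau_i),$$
with operators $\mathcal L,\mathcal L_i$ as in (3.7). Hence
$$\|f_j\|_j\le\|g_j\|_j+C\sum_{i>j}2^{j-i}\big(\|g_i\|_i+\sqrt\nu\,\epsilon\|f_i\|_i\big)+T .$$
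Thus $\Phi\le C\|f_J\|_{(\gamma)}+C_\gamma\sqrt\nu\,\epsilon\,\Phi$. For small $\kappa_\gamma$, this gives $\Phi\le C\|f_J\|_{(\gamma)}$.

Let $\chi=\nu^{-1}+\sqrt\nu\,\epsilon$. By (3.5), $\Psi\le2^{-\gamma/2}(1+C/\nu)\Psi+C\chi\Phi$. For small $\kappa_\gamma$, this gives $\Psi\le C_\gamma\chi\Phi$.

Finally, (3.3) gives $r_i-r_{i-1}=S_i\tau_i+q_i$, where $q_i=(S_i-I)r_{i-1}+S_iB_ie_i+z_i'$. Since $\|B_i^{-1/2}(I-S_i)\|\le\sqrt\nu$, the bounds (3.4) and (3.6) imply
$$|q_i|_{-1}\le Ch_i\sqrt\nu\,\big(\|r_{i-1}\|_{i-1}+\chi\|f_i\|_i\big).$$
Apply (3.7) to $r_J=r_j+\sum_{i>j}(S_i\tau_i+q_i)$ to obtain
$$\|\mathscr R^{J-j}r_J\|_j\le\|r_j\|_j+T+C\sqrt\nu\sum_{i>j}2^{j-i}\big(\|r_{i-1}\|_{i-1}+\chi\|f_i\|_i\big).$$
Therefore $\|r_J\|_{(\gamma)}\le C_\gamma\sqrt\nu\,\chi\,\Phi$. Since $\sqrt\nu\,\chi=\nu^{-1/2}+\nu\epsilon$, the theorem follows. ∎

### 3.4. Convergence analysis with square-summable tolerances

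We now consider the V-cycle with $\nu_1\ge\nu_2\ge\dots\ge\nu_J$, and set
$$\delta^2=\sum_{j=1}^J\zeta_j^2,\qquad \eta^2=\sum_{j=1}^J\nu_j^{-2},\qquad \ell_j=\sqrt{\nu_j}\,h_j .$$
The number $\ell_j$ is the length scale of the smoother on level $j$, and $\ell_i/\ell_j\le2^{j-i}$ for $i\ge j$. The analysis has two steps. The first concerns the descent to the coarsest grid.

**Lemma 3.5.** *Let $\delta\le1$ and $\|f_J\|_J=1$. Then $\|f_j\|_j\le C$ for all $j$, and there are numbers $a_j\ge0$ with $\sum_ja_j^2\le C$ and $|\tau_j|_1\le Ca_j/\ell_j$. Moreover,*
$$\Big\|\sum_{i\le j}\tau_i\Big\|\le C\delta^{1/4},\qquad j=1,\dots,J .\tag{3.8}$$

*Proof.* For $0<\lambda\le1$ and $s=(1-\lambda)^\nu$, we have
$$1-s\le\min(1-s^2,\nu\lambda),\qquad 2\nu\lambda s^2\le1-s^2 .\tag{3.9}$$
The second inequality follows from $1-s^2=\lambda\sum_{k<2\nu}(1-\lambda)^k$. Let $\alpha_j^2=\|f_j\|_j^2-\|S_jf_j\|_j^2$. Applying (3.9) to the eigenvalues of $B_j$ gives
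$$\|(I-S_j)f_j\|_j\le\alpha_j,\quad \|B_j^{-1/2}(I-S_j)f_j\|_j\le\sqrt{\nu_j}\,\alpha_j,\quad \|B_j^{1/2}S_jf_j\|_j\le\frac{\alpha_j}{\sqrt{\nu_j}} .\tag{3.10}$$
By (3.4) and (3.10), $|\langle S_jf_j,z_j\rangle_j|\le C\alpha_j\zeta_j\|f_j\|_j$. Consequently,
$$\|f_{j-1}\|_{j-1}^2\le\|\tilde r_j\|_j^2\le(1+C\zeta_j^2)\|f_j\|_j^2-\tfrac12\alpha_j^2 .$$
Since $\sum_j\zeta_j^2\le1$, it follows that $\|f_j\|_j\le C$ and $\sum_j\alpha_j^2\le C$. In particular, $\|\tau_j\|_j\le C\zeta_j$.

Put $a_j=\alpha_j+\zeta_j$. By (3.1), (3.4), (3.10) and Lemma 2.1(b),
$$\max(|y_j|_1,|\tau_j|_1)\le|\tilde r_j|_1\le Ca_j/\ell_j .\tag{3.11}$$

Set $y_{J+1}=f_J$, $a_{J+1}=0$, and
$$d_j=\tilde r_j-y_{j+1}=(f_j-y_{j+1})-(I-S_j)f_j+z_j .$$
Then $y_j=(y_{j+1}+d_j)\Pi_j$, which is the recursion of Lemma 3.1 with a decreasing index. The term $f_j-y_{j+1}$ vanishes for $j=J$. For $j<J$ it equals $\mathscr Ry_{j+1}-y_{j+1}$ and is controlled by Lemma 2.1(d) and (3.11). Using (3.4) and (3.10) for the other two terms, we obtain
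$$\|d_j\|+\ell_j^{-1}|d_j|_{-1}\le C(a_j+a_{j+1}).$$

Let $b_j=(a_j\zeta_j)^{1/2}$, so that $\sum_jb_j^2\le C\delta$. For $i\ge j$,
$$\begin{aligned}[d_i,\tau_j]&\le\min\big(\|d_i\|\,\|\tau_j\|,\ |d_i|_{-1}|\tau_j|_1\big)\\&\le C(a_i+a_{i+1})\min(\zeta_j,2^{j-i}a_j)\le C(a_i+a_{i+1})\,2^{(j-i)/2}\,b_j .\end{aligned}$$
The orthogonality in (3.1) says that $\langle y_jZ,\tau_j\rangle_j=0$ for every $Z$. Lemma 2.1(c) and (3.11) then give
$$[y_j,\tau_j]\le Ch_j|y_j|_1\|\tau_j\|\le Ca_j\zeta_j .$$
Summing these bounds with Young's convolution inequality, we find $\Gamma\le C\delta^{1/2}$ and $\sigma\le C\delta$ in Lemma 3.1. Hence $\|\sum_{i>j}\tau_i\|\le C\delta^{1/4}$ for every $j\ge0$. The sum in (3.8) is the difference of two such sums. ∎

The second step follows the residual back to the finest grid.

**Theorem 3.6.** *Assume (2.1) and $\nu_1\ge\dots\ge\nu_J$. There are constants $\kappa$ and $C$ such that, if $\eta\le\kappa$ and $\delta\le1$, the V-cycle satisfies*
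$$\|R^{(i+1)}\|_F\le C\big(\eta+\delta^{1/4}\big)\|R^{(i)}\|_F .$$

*Proof.* Normalize $\|f_J\|_J=1$, and define $\|w\|_{*,j}=\|w\|_j+\nu_j^{-1/2}\|B_j^{-1/2}w\|_j$. In the notation of (3.9), for real $v$ and $w$,
$$(sv+w)^2\le v^2+\frac{w^2}{1-s^2}\le v^2+\Big(1+\frac1{2\nu\lambda}\Big)w^2 .$$
Expanding in eigenvectors of $B_j$ gives
$$\|S_jv+w\|_j^2\le\|v\|_j^2+\|w\|_{*,j}^2,\qquad v,w\in V_j .\tag{3.12}$$

Let $t_j=\sum_{i\le j}\tau_i\in V_j$, with $t_0=0$. By (3.3),
$$r_j-t_j=S_j(r_{j-1}-t_{j-1})+w_j,\qquad w_j=-(I-S_j)t_j+S_jB_je_j+z_j' .$$
Since $r_0=t_0=0$, (3.12) and Lemma 2.1(a) imply
$$\|r_j-t_j\|_j^2\le\sum_{k\le j}\|w_k\|_{*,k}^2 .\tag{3.13}$$

Put $\bar r=\max_j\|r_j\|_j$. Lemmas 3.2 and 3.5, together with (3.6), give
$$\|S_jB_je_j\|_{*,j}\le C\nu_j^{-1}(1+\bar r),\qquad \|z_j'\|_{*,j}\le C\zeta_j .$$
Since $1-s\le\min(1,\nu\lambda)$, we also have, for $i\le j$,
$$\begin{aligned}\|(I-S_j)\tau_i\|_{*,j}&\le2\min\big(\|\tau_i\|_j,\ \sqrt{\nu_j}\,\|B_j^{1/2}\tau_i\|_j\big)\\&\le C\min(\zeta_i,2^{i-j}a_i)\le C2^{(i-j)/2}b_i ,\end{aligned}$$
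where $b_i=(a_i\zeta_i)^{1/2}$ as before. Young's inequality now bounds the right-hand side of (3.13) by $C\big(\delta+\eta^2(1+\bar r)^2\big)$. With (3.8), we obtain
$$\bar r\le C\big(\delta^{1/4}+\eta+\eta\bar r\big).$$
For small $\kappa$, the last term can be absorbed. ∎

**Remark 3.7.** The choice $\nu_j=\nu(J-j+1)$ gives $\eta\le\pi/(\sqrt6\,\nu)$. Counted in grid-point updates, its smoothing work is asymptotically $4/3$ times that of the standard V-cycle and is less than that of the W-cycle. A level-independent $\nu_j$ is also allowed if it is a large multiple of $\sqrt J$.

With $\epsilon_j'=\epsilon_j/\sqrt{\nu_j}$, both
$$\epsilon_j=\frac{\epsilon}{\sqrt J}\qquad\text{and}\qquad \epsilon_j=\frac{\epsilon}{J-j+1}$$
give $\delta\le3\epsilon$. The second choice reverses the grading in [3]. Its tolerances are mesh independent on the finest grid, and they tighten on the coarse grids, where the matrices are small.

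**Remark 3.8.** Let $\rho$ be the factor in Theorem 3.3 or 3.6. Suppose that the outer loop perturbs the residual by $\Delta_1$ and the new iterate by $\Delta_2$. Since $\|\mathcal A_J\|\le4c_2$,
$$\|R^{(i+1)}\|_F\le\rho\|R^{(i)}\|_F+(1+\rho)\|\Delta_1\|_F+4c_2\|\Delta_2\|_F .$$
Dropping singular values below $\epsilon_{\rm abs}$ in the outer loop, as in [3], therefore adds at most $C\sqrt{N_\xi}\,\epsilon_{\rm abs}$ to the residual norm per iteration.

The proofs in this section did not use that the truncation has the smallest admissible rank. Since $\|\tilde r_j\|_j\le C\|f_j\|_j$, they also cover a residual truncated relative to its own norm, after a change of constants.

## 4. Lower bounds

We now show that the V-cycle cannot use a level-independent residual tolerance of larger order than $J^{-1/2}$. The obstruction appears already for $c\equiv1$. The statement covers every norm $\|WR\|_F$ in which the spatial weight $W$ has condition number $O(h^{-1})$. This includes the Frobenius norm of the residual, the energy norm of the error ($W=\mathsf K^{-1/2}$), and the norms $\|\cdot\|_{(\gamma)}$.

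**Theorem 4.1.** *Let $c\equiv1$, $M\ge1$ and $0<\epsilon\le1$. Consider the V-cycle with*
$$\epsilon_j\ge\epsilon,\qquad \nu_j\le MJ2^{J-j},\qquad \nu_j(\epsilon_j')^2\le M\qquad(1\le j\le J).$$
*Let $W$ be nonsingular with $\|W\|_2\|W^{-1}\|_2\le M/h$. Suppose that, for some $0<\rho<1$,*
$$\|WR^{(i)}\|_F\le M\rho^i\|WR^{(0)}\|_F\tag{4.1}$$
*for all $i$ and all initial guesses. If $J$ is large enough in terms of $M$ and $\omega$, then*
$$1-\rho\le C_M\Big(e^{-\kappa_MJ\epsilon^2}+\frac1{N_\xi\epsilon^2}\Big).\tag{4.2}$$

*Proof.* Here $\mathcal A_j(U)=\mathsf K_jU$, where $\mathsf K_j$ is the matrix $\mathsf K$ on level $j$. SVD truncation can be written as a multiplication from the left. Hence every matrix formed during $\mathrm{Cycle}_j(0,F)$ has its rows in the row space of $F$. Let $N=\min(N_\xi,\lceil h^{-1/8}\rceil)$. We will choose $R^{(0)}$ of rank $N$, so that all residuals have rank at most $N$.

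We first bound the rank $k_j$ of $f_j$ within one cycle. By (3.3) and (3.4), $\|\tilde r_j\|_j\le\Lambda\|f_j\|_j$, where $\Lambda\ge1$ depends only on $M$ and $\omega$. Let $\beta=\epsilon^2/\Lambda^2$. Among the first $k_j$ singular values of $\tilde r_j$, the smallest $\lfloor\beta k_j\rfloor$ carry at most a fraction $\beta$ of its squared norm. Step 4 therefore discards them, and
$$k_{j-1}\le(1-\beta)k_j+1 .$$
Let $L=\lfloor J/(8\log_2(8\Lambda))\rfloor$. After $L$ levels,
$$k_{J-L}\le k:=Ne^{-\beta L}+\beta^{-1}.\tag{4.3}$$

Next we show that the top $L$ levels contribute little. Let $u_j$ be the output on level $j$. Each smoothing step, with its truncation, maps $u$ to $(I-B_j)u$ plus a term of norm at most $(\omega+\epsilon_j')h_j^2\|f_j\|_j$. Thus
$$u_j=S_ju_{j-1}+v_j,\qquad \|v_j\|_j\le2\nu_j(\omega+\epsilon_j')h_j^2\|f_j\|_j .\tag{4.4}$$
Since $\|f_j\|_j\le\Lambda^{J-j}\|f_J\|_J$ and $(8\Lambda)^L\le h^{-1/8}$,
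$$\sum_{j>J-L}\|v_j\|_j\le C_MJ(8\Lambda)^Lh^2\|f_J\|_J\le C_Mh^{7/4}\|f_J\|_J .$$
The operators $S_j$ are nonexpansive and do not increase the rank. Returning to matrices, the correction in iteration $i$ is a sum $U_i'+U_i''$ with
$$\operatorname{rank}U_i'\le k,\qquad \|U_i''\|_F\le C_Mh^{-1/4}\|R^{(i)}\|_F .\tag{4.5}$$

Now choose a matrix $Y$ with $N$ columns that span the same space as $N$ lowest eigenvectors of $\mathsf K=\mathsf K_J$, normalized so that $E=W^{-T}Y$ has orthonormal columns. The $N$th eigenvalue of $\mathsf K$ is at most $CNh^2$, so $\|\mathsf KY\|_2\le CNh^2\|W\|_2$. Select the initial guess so that
$$R^{(0)}=W^{-1}[E,\ 0].$$
Then $\|WR^{(0)}\|_F=\sqrt N$ and $Y^TR^{(0)}=[I_N,\ 0]$. By (4.1), $\|R^{(i)}\|_F\le M\|W^{-1}\|_2\sqrt N$ for all $i$.

Let $n=\lfloor N/(2k)\rfloor\le N$. We have
$$E^TWR^{(n)}=[I_N,\ 0]-Y^T\mathsf K\sum_{i<n}U_i'-Y^T\mathsf K\sum_{i<n}U_i'' .$$
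The middle term has rank at most $N/2$. The Eckart–Young theorem and (4.5) give, for large $J$,
$$\|WR^{(n)}\|_F\ge\sqrt{N/2}-C_MN^2h^{3/4}\sqrt N\ge\tfrac12\sqrt N .$$
Comparison with (4.1) yields $\rho^n\ge1/(2M)$. If $n\ge1$, then $1-\rho\le\ln(2M)/n\le4\ln(2M)\,k/N$. If $n=0$, then $1-\rho\le1<2k/N$. In both cases, (4.3) gives
$$1-\rho\le C_M\Big(e^{-\beta L}+\frac1{N_\xi\epsilon^2}+\frac{h^{1/8}}{\epsilon^2}\Big).$$
The claim (4.2) is trivial if $J\epsilon^2\le1$. Otherwise, $h^{1/8}/\epsilon^2\le J2^{-J/8}\le Ce^{-J\epsilon^2/16}$, and (4.2) follows. ∎

In particular, if $N_\xi\ge J$ and $J\epsilon^2\to\infty$, then $\rho\to1$. The order $J^{-1/2}$ permitted by Theorem 3.6 is therefore optimal, and Theorem 3.4 has no counterpart for $\gamma=0$. For a fixed $\epsilon$ and $N_\xi\ge h^{-1/8}$, the gap $1-\rho$ decays at least like a positive power of $h$. There is no conflict with the experiments in [3], in which $J\epsilon^2<10^{-3}$.

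**Remark 4.2.** Theorem 3.6 does not follow from the sizes of the truncation errors alone. Take $c\equiv1$, $\epsilon_j'=0$ and $\nu_j=\nu(J-j+1)$. In step 4, replace SVD truncation by multiplication with $1-\epsilon$, where $\epsilon\le1/2$. The error obeys the same bound as before, and on rank-one matrices this operation is a soft thresholding of the singular value.

Now $\|f_j\|_j\le(1-\epsilon)^{J-j}\|f_J\|_J$, so (4.4) gives
$$\|u_J\|_J\le C\nu J(1-\epsilon)^J\|f_J\|_J .$$
If $\epsilon=\epsilon_0/\sqrt J$ with any fixed $\epsilon_0>0$, this factor tends to zero. In the limit, a cycle does not reduce the lowest sine mode at all.

**Remark 4.3.** Some growth of the $\nu_j$ is necessary in Theorem 3.6, even without truncation. Let $c\equiv1$, $\omega<1/4$ and $\nu_j=\nu$, and let $f_J$ be the discrete sine mode with index $(1,1)$. In this remark, constants may depend on $\nu$. The output on level $j$ is
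$$u_j=S_ju_{j-1}+(I-S_j^2)A_j^{-1}f_j .$$
On level $i$, smoothing and the grid transfers multiply the coefficient of a mode $(n,1)$ with $n<2^i$ by positive factors $1-O(n^24^{-i})$, which are bounded away from zero. Hence each $f_j$ is a positive multiple of the mode $(1,1)$, and the coefficient of this mode in $u_j$ is bounded below.

Interpolation to level $j$ creates the alias $(2^{j+1}-1,1)$ with a coefficient of order $h_j^2$. The remaining operations change this coefficient only by a factor bounded above and below, and $A_J$ multiplies it by a factor of order $h_j^{-2}$. These $J$ modes are orthogonal, so $\|r_J\|_J\ge\kappa_\nu\sqrt J\,\|f_J\|_J$. This is why Theorem 3.4 uses a weighted norm.

## 5. Conclusions

For a spatially Lipschitz, uniformly elliptic coefficient on uniform grids, and with enough smoothing, the factor $h$ in the residual tolerance of low-rank multigrid is unnecessary. The W-cycle admits a fixed tolerance, and the standard V-cycle admits any positive power of $h$. With linearly increasing smoothing, the V-cycle needs only square-summable tolerances. The threshold for a level-independent residual tolerance is then of order $|\log h|^{-1/2}$.

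Several questions are not settled here. For a fixed number of smoothing steps, we have not determined the best tolerance between $h^\gamma$ and $|\log h|^{-1/2}$. The lower bound uses an initial residual of high rank, so it does not address a deterministic source with a zero initial guess. Finally, as in the analysis of [3], the smoothed iterates are truncated relative to the incoming residual. Truncating the post-smoothed iterates relative to their own norm is not covered.
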